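# A  Probabilistic Transitions: How Much Must a Player Know About the Horizon?

Claude

*Autonomous unpublished manuscript*

In this note we ask how strongly good play against a *Probabilistic Transitions Automaton* (*PTA*) depends on the number of rounds $N$. We show that for every $n$-state *PTA*, and every game with payoffs in $[0,1]$, some list of $O(2^n/\epsilon^7)$ strategies contains an $\epsilon$-optimal strategy for each $N$. The bound depends neither on the transition probabilities nor on the number of actions. An exponential dependence on $n$ is necessary, even for penny-matching and constant $\epsilon$.

More formally, let $G:A\times A'\to[0,1]$ be a game with finite action sets, and let $M=(Q,q_0,\gamma,\tau)$ be a *PTA* with $n=|Q|$. In round $t$ the automaton is in a hidden state $q_t$, and it plays $\beta_t\in A'$ according to the distribution $\gamma(q_t)$. The player simultaneously plays $\alpha_t\in A$. The player then sees $\beta_t$ and receives $r_t=G(\alpha_t,\beta_t)$, and the next state is drawn from $\tau(q_t,\alpha_t,\cdot)$.[^1] In penny-matching both action sets are $\{0,1\}$, and the payoff is 1 if the actions agree and 0 otherwise.

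For a strategy $g$, let $P_N(g)$ be the expected average payoff in the first $N$ rounds, and let $V_N=\max_g P_N(g)$. We say that $g$ is *$\epsilon$-optimal for $N$* if $P_N(g)\ge V_N-\epsilon$. An *$\epsilon$-menu* is a set of strategies that contains an $\epsilon$-optimal strategy for every $N\geq1$.

Fortnow and Whang [4] show that a *PTA* may admit no strategy that is optimal in the limit. Freund et al. [5] fix the number of rounds, and prove that approximating $V_N$ is $\mathcal{PSPACE}$-complete. They then ask about a cost exponential in $n$ but polynomial in $1/\epsilon$. Their question concerns the time needed to find a strategy for a given $N$. Ours concerns the number of different strategies needed as $N$ varies.

The closest earlier results are the uniform value theorems for partially observable Markov decision processes. Rosenberg, Solan and Vieille [11] prove that $V_N$ converges, and that one randomized strategy is $\epsilon$-optimal for all $N\ge N_0$ (see also Renault [10]). Venel and Ziliotto [12] make this strategy deterministic, and Chatterjee, Saona and Ziliotto [2] give it finite memory. Thus every automaton has a finite $\epsilon$-menu.

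These theorems do not bound the size of the menu, and a bound cannot be obtained by estimating $N_0$. One rare transition makes $N_0$ arbitrarily large when $n=2$. Moreover, the maximal acceptance probability of a probabilistic automaton cannot be approximated by any algorithm [3, 9], so no computable bound exists on the time $V_N$ takes to approach its limit. In the following theorem we bound the size of the menu nevertheless.

**Theorem A.1** *For every game $G$ with payoffs in $[0,1]$, every $n$-state PTA $M$ and every $\epsilon\in(0,1)$, the positive integers can be partitioned into $O(2^n/\epsilon^7)$ intervals with the following property. For each interval $I$ there are a deterministic strategy $g_I$ and a number $y_I$ such that*
$$y_I\le P_N(g_I)\le V_N\le y_I+\epsilon\qquad\text{for all }N\in I.$$
*The constant in the $O(\cdot)$ is absolute.*

Hence $n+O(\log(2/\epsilon))$ bits of information about $N$ always suffice for $\epsilon$-optimal play.[^2] The theorem also bounds the number of times $V_N$ can move by more than $\epsilon$. It is an existence statement, since by the preceding discussion the intervals cannot in general be computed from $M$. We have not tried to optimize the exponent 7. What matters is that it does not depend on $n$.

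The next two theorems show that the dependence on $n$ is right. Both apply to menus of randomized strategies as well. The first shows that, when the player has many actions, $2^n$ cannot be replaced by $c^n$ for any $c<2$, whatever polynomial in $1/\epsilon$ is allowed. The second concerns the binary setting of [4, 5].

**Theorem A.2** *For every $n\ge4$ there are a game with payoffs in $\{0,1\}$ and an $n$-state PTA for which every $\frac1{2n}$-menu has $\Omega(2^n/\sqrt n)$ strategies. In this game the player has exponentially many actions.*

**Theorem A.3** *There is a constant $c>0$ such that the following holds for all sufficiently large $n$. There are an $n$-state PTA for penny-matching and horizons $N_0<N_0'<N_1<N_1'<\dots<N_J<N_J'$, with $J\ge2^{cn}$, such that $V_{N_j}\ge V_{N_j'}+1/200$ for every $j$, and no strategy is $1/400$-optimal for two of the $N_j$.*

The proof of Theorem A.1 uses two known ideas. One is Renault's device of cutting a play into blocks on which the average payoff is smallest [10, Lemma 3.4]. We apply it with random block lengths. The other is a square function estimate for moving averages, of the kind used in ergodic theory [7]. There, too, fluctuations can be bounded although rates of convergence cannot [1].

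The new step combines these ideas with the fact that the player sees the payoffs. This lets us describe a position by a set of states and a single number, rather than by a distribution on $Q$. Sets of states with a common limiting payoff also appear in [2]. The private spot checks in the proof of Theorem A.3 are in the spirit of [5, 8].

**Proof of Theorem A.1:** We start with an outline. A *promise* asserts that from each state in a set $S$, one common strategy can maintain average payoff $y$, except on a bounded number of time scales. There are only $O(2^n/\epsilon)$ promises, and each expires at most once as the horizon grows. We show that for any horizon $L$, a nearly optimal way to play is to reach a good promise and then keep it. Such a plan remains good for almost all larger horizons, until some promise expires. Between two expirations, therefore, a new plan is needed only when $V_N$ rises to a new level, or at one of a bounded number of exceptional scales.

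More formally, let $h=\lceil9/\epsilon\rceil$ and $\delta=1/h$. All strategies in this proof are deterministic. For a distribution $z$ on $Q$, let $P_N(z,g)$ be the expected average payoff of $g$ when the starting state is drawn from $z$. We write $P_N(q,g)$ when $z$ is concentrated on $q$, and $x_+$ for $\max(x,0)$.

It suffices to consider a sparse set of horizons, which we call *checkpoints*:
$$D=\{m2^i:\ m\text{ odd},\ 1\le m<2h,\ i\ge0\}.$$
The set $D$ is a union of $h$ chains $m,2m,4m,\dots$, so a range $[x,hx]$ contains at most $h(1+\log_2h)$ checkpoints.

Let $N^-$ be the largest checkpoint not exceeding $N$. If $N<2h$, then $N^-=N$. If $2^ih\le N<2^{i+1}h$, then $2^i\lfloor N/2^i\rfloor\in D$. In either case $N-N^-\le\delta N$, and consequently
$$|P_N(g)-P_{N^-}(g)|\le\delta\quad\text{for every }g,\qquad |V_N-V_{N^-}|\le\delta.\tag{1}$$

A *promise* is a pair $p=(S,y)$ with $S\subseteq Q$ and $y\in\{0,\delta,2\delta,\dots,1\}$. Its *worth* at a distribution $z$ is $w(p,z)=y\,z(S)$. A strategy $g$ *keeps $p$ until $\ell$* if
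$$\sum_{N\in D,\ N\le\ell}\big(y-P_N(q,g)\big)_+^2\le8h^3\qquad\text{for every }q\in S.$$
The *lifetime* $\Lambda(p)$ is the supremum of the integers $\ell$ until which some strategy keeps $p$. The empty promise $(\emptyset,0)$ has infinite lifetime.

Fix a strategy $g_p$ that keeps $p$ until $\Lambda(p)$. When $\Lambda(p)=\infty$, such a strategy exists by König's lemma, because $P_N(q,g)$ depends only on the finite table of the first $N$ moves of $g$. For every $z$ we have
$$\big(w(p,z)-P_N(z,g_p)\big)_+\le\sum_{q\in S}z(q)\big(y-P_N(q,g_p)\big)_+,$$
so by convexity
$$\sum_{N\in D,\ N\le\Lambda(p)}\big(w(p,z)-P_N(z,g_p)\big)_+^2\le8h^3.\tag{2}$$

Now fix a horizon $L$, let $\ell=\lceil\delta L\rceil$, and let $g$ be optimal for $L$, continued arbitrarily after round $L$. Consider the play of $g$ against $M$. Let $H_t$ be the sequence of actions of both sides in the first $t$ rounds, and let $z_t$ be the distribution of $q_{t+1}$ given $H_t$. Define
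$$a_t(N)=\frac{r_{t+1}+\dots+r_{t+N}}N,\qquad W_t=\sum_{N\in D,\ N\le\ell}\operatorname{Var}\big(a_t(N)\mid H_t\big).$$
Call the time $t$ *calm* if $W_t\le8h^2$. This event is determined by $H_t$.

*Claim 1. The expected number of times $0\le t<L$ that are not calm is at most $\delta L$.*

To see this, let $x_s=r_s$ for $1\le s\le2L$, and let $x_s=0$ for all other integers $s$. For $t\in\mathbb Z$, let $\bar a_t(N)$ be the average of $x_{t+1},\dots,x_{t+N}$. Then $\bar a_t(N)=a_t(N)$ for $0\le t<L$ and $N\le\ell$.

The backward average $\bar a_{t-N}(N)$ is determined by $H_t$. (This is the only place where we use that the player sees the payoffs.) The conditional mean is the best predictor in mean square, so for these $t$ and $N$,
$$\mathbf E\operatorname{Var}\big(a_t(N)\mid H_t\big)\le\mathbf E\big(\bar a_t(N)-\bar a_{t-N}(N)\big)^2.$$
Let $e(N)=\sum_{t\in\mathbb Z}\bar a_t(N)^2$. Since $\bar a_{t-N}(2N)$ is the mean of $\bar a_{t-N}(N)$ and $\bar a_t(N)$, the parallelogram identity gives
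$$\sum_{t\in\mathbb Z}\big(\bar a_t(N)-\bar a_{t-N}(N)\big)^2=4e(N)-4e(2N).$$
Along a chain $m,2m,4m,\dots$ these nonnegative terms telescope, and their sum is at most $4e(m)\le4\sum_sx_s^2\le8L$. There are $h$ chains, so $\sum_{t<L}\mathbf EW_t\le8hL$. The claim follows from Markov's inequality.

At a calm time $t$, define
$$u_t=\min_{1\le N\le\ell}\mathbf E[a_t(N)\mid H_t],$$
and let $b_t$ be the least $N$ attaining the minimum. At any other time let $u_t=0$ and $b_t=1$.

*Claim 2. For every $t$ there is a promise $p_t$, determined by $H_t$, such that $\Lambda(p_t)\ge\ell$ and $w(p_t,z_t)\ge u_t-2\delta$.*

If $t$ is not calm, take the empty promise. Otherwise, let $g'$ be the continuation of $g$ after $H_t$. The mean of $a_t(N)$ given $H_t$ is $P_N(z_t,g')$. Its mean given $H_t$ and $q_{t+1}=q$ is $P_N(q,g')$. By the law of total variance,
$$\sum_qz_t(q)\sum_{N\in D,\ N\le\ell}\big(P_N(q,g')-P_N(z_t,g')\big)^2\le W_t\le8h^2.$$
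Let $S$ be the set of states for which the inner sum is at most $8h^3$. Then $z_t(S)\ge1-\delta$.

Let $y$ be $u_t$ rounded down to a multiple of $\delta$. Since $y\le P_N(z_t,g')$ for every $N\le\ell$, the strategy $g'$ keeps $(S,y)$ until $\ell$. The worth of this promise is at least $y-\delta\ge u_t-2\delta$, which proves the claim.

*Claim 3. There is a stopping time $T<L$ for the histories $H_t$ such that $\mathbf E\,w(p_T,z_T)\ge V_L-4\delta$.*

We cut the play into blocks. Let $t_0=0$ and $t_{i+1}=t_i+b_{t_i}$, and let $\chi_t$ indicate that $t$ is one of the $t_i$. The variables $\chi_t$, $b_t$ and $u_t$ are all determined by $H_t$, and
$$\mathbf E[r_{t+1}+\dots+r_{t+b_t}\mid H_t]\le b_tu_t+\mathbf 1[t\text{ is not calm}].$$
The blocks with $t_i<L$ cover the first $L$ rounds, and payoffs are nonnegative. By Claim 1,
$$LV_L\le\mathbf E\sum_{t<L}\chi_tb_tu_t+\delta L.$$

For $0\le s<L$, let $T(s)$ be the largest $t_i$ not exceeding $s$. This is a stopping time, because $T(s)=t$ holds exactly when $\chi_t=1$ and $t\le s<t+b_t$. The last block extends beyond round $L$ by at most $\ell-1\le\delta L$ rounds. Hence
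$$\sum_{t<L}\chi_tb_tu_t\le\sum_{s<L}u_{T(s)}+\delta L.$$
It follows that $\mathbf E\,u_{T(s)}\ge V_L-2\delta$ for some $s$. Take $T=T(s)$ and apply Claim 2.

Let the *plan* $g^L$ be the strategy that follows $g$ for $T$ rounds and then starts $g_{p_T}$. Let $\lambda(L)$ be the smallest value of $\Lambda(p)$ that is at least $\lceil\delta L\rceil$. Every promise that the plan may use has lifetime at least $\lambda(L)$.

*Claim 4. For all but at most $8h^5$ of the checkpoints $N$ with $hL\le N\le\lambda(L)$, we have $P_N(g^L)\ge V_L-6\delta$.*

Let $d_N=\big(w(p_T,z_T)-P_N(z_T,g_{p_T})\big)_+$. The total payoff in rounds $1,\dots,N$ is at least the total payoff in rounds $T+1,\dots,T+N$, less $T$. For $N\ge hL$, Claim 3 therefore gives
$$P_N(g^L)\ge\mathbf E\,P_N(z_T,g_{p_T})-\delta\ge V_L-5\delta-\mathbf E\,d_N.$$
By (2) and convexity, the sum of $(\mathbf E\,d_N)^2$ over the checkpoints $N\le\lambda(L)$ is at most $8h^3$. So $\mathbf E\,d_N>\delta$ for at most $8h^5$ of them, as claimed.

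It remains to count. There are $2^n(h+1)$ promises, so their lifetimes cut the positive integers into at most $2^n(h+1)$ *epochs*. An epoch has the form $(\lambda,\lambda']$, where $\lambda$ is zero or a lifetime and $\lambda'\le\infty$ is the next lifetime.

Fix an epoch. Every $L>h\lambda$ satisfies $\lceil\delta L\rceil>\lambda$, and hence $\lambda(L)\ge\lambda'$. For $j=0,\dots,h$, let $L_j$ be the first checkpoint in $(h\lambda,\lambda']$ with $V_{L_j}\ge j\delta$, if there is one. We *mark* the following checkpoints of the epoch:

- those in $(\lambda,h\lambda]$;
- those in $[L_j,hL_j]$, for each $j$;
- the exceptions in Claim 4 for $L=L_j$, for each $j$.

This marks $O(h^6)$ checkpoints of the epoch, including its first checkpoint.

Let $N$ be an unmarked checkpoint of the epoch, and let $j$ be largest with $L_j\le N$. Then $N>hL_j$. Also $V_N<(j+1)\delta$, since otherwise $L_{j+1}\le N$. By Claim 4,
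$$(j-6)\delta\le P_N(g^{L_j})\le V_N\le(j+1)\delta.\tag{3}$$
Along a maximal run of consecutive unmarked checkpoints, neither the epoch nor $j$ changes. So (3) holds throughout the run with a single strategy.

Each such run forms one group. Each marked checkpoint forms a group by itself, served by its own optimal strategy. There are $O(2^nh^7)$ groups. Finally, assign each positive integer $N$ to the group of $N^-$. The groups become intervals, and by (1) the width $7\delta$ in (3) grows to at most $9\delta\le\epsilon$. $\square$

**Corollary A.4** *Under the assumptions of Theorem A.1, some set of $O(2^n\epsilon^{-8}\log(2/\epsilon))$ deterministic strategies contains an $\epsilon$-optimal strategy for every discount factor, where discounted payoffs are normalized to lie in $[0,1]$.*

**Proof:** For $\eta\in(0,1]$, the discounted payoff of $g$ is
$$\sum_t\eta(1-\eta)^{t-1}\mathbf E\,r_t=\sum_N\eta^2N(1-\eta)^{N-1}P_N(g).$$
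The weights on the right form a distribution with mean less than $2/\eta$. It gives mass at most $\epsilon^2+2\epsilon$ to the complement of $[\epsilon/\eta,\,1/(\epsilon\eta)]$. If the integers in this range lie in one interval $I$, then $g_I$ is $4\epsilon$-optimal.

Otherwise $\ln(1/\eta)$ is within $\ln(1/\epsilon)$ of the logarithm of an endpoint of some interval. Differentiating the left side shows that the payoff of every strategy is 2-Lipschitz in $\ln\eta$. It therefore suffices to add optimal strategies for $O(\epsilon^{-1}\log(2/\epsilon))$ values of $\eta$ per endpoint, and to rescale $\epsilon$. $\square$

**Proof of Theorem A.2:** Let $k=n-2$. Let $S_1,\dots,S_J$ be the subsets of $\{1,\dots,k\}$ of size $\lfloor k/2\rfloor$, so that $J=\Omega(2^n/\sqrt n)$. Let $\theta=1/\lfloor k/2\rfloor>2/n$.

The states are *Wait* (the starting state), an absorbing state *Dead*, and the *live* states $1,\dots,k$. The automaton plays 1 in live states and 0 elsewhere, and the payoff is the automaton's action. The player's actions are $1,\dots,J$. For a large integer $K$, action $j$ has the following effect.

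- From *Wait* it leads to a uniformly random element of $S_j$ with probability $K^{-4j}$, and otherwise stays in *Wait*.
- From a live state outside $S_j$ it leads to *Dead*.
- From a live state in $S_j$ it leads to *Dead* with probability $K^{-4j-2}$, and otherwise leaves the state unchanged.

Let $N_j=K^{4j+1}$. All $o(1)$ terms refer to $K\to\infty$ and are uniform over strategies. Repeating action $j$ shows that $V_{N_j}=1-o(1)$.

For any strategy $g$, let $\pi_i$ be the probability that *Wait* is left through action $i$. The probability that it is left within $N_j$ rounds through an action $i>j$ is at most $N_jK^{-4j-4}=o(1)$.

Suppose instead that it is left through some $i<j$. While the player continues with $i$, the expected number of live rounds is $O(K^{4i+2})=o(N_j)$. During this time the state, if live, remains uniform on $S_i$. The first different action therefore leads to *Dead* with probability at least $\theta$. Altogether,
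$$P_{N_j}(g)\le\pi_j+(1-\theta)(1-\pi_j)+o(1).$$
For large $K$, a strategy that is $\frac1{2n}$-optimal for $N_j$ must have $\pi_j>1/2$. This can hold for only one $j$. $\square$

**Proof of Theorem A.3:** We first give the idea. The player will spell out the action $j$ of the previous proof as a block of length about $j$. A timer with a constant number of states can then produce probabilities of order $K^{-4j}$. The block ends with a codeword for $j$, and the automaton privately remembers one random letter of it. A later change of $j$ is thus caught with constant probability.

The automaton must also verify that the codeword matches the length of the block. To do this with $O(k)$ states for about $2^k$ values of $j$, we let the block be the output of a linear feedback shift register.

More formally, let $k$ be large and let $m=2k$. We need two combinatorial objects.

The first is a primitive polynomial $f$ of degree $k$ over $\mathbb F_2$ such that every nonzero $m$-bit string obeying the recurrence $f$ has at least $m/10$ ones. It exists by a standard Gilbert–Varshamov count. An $m$-bit string defines a linear functional on the polynomials of degree less than $m$, and it obeys $f$ exactly when this functional vanishes on the multiples of $f$. If $f$ and $f'$ are distinct irreducible polynomials of degree $k$, their multiples of degree less than $m$ span this space. So a nonzero string obeys at most one such recurrence. There are at most $2^{0.94k}$ strings with fewer than $m/10$ ones. There are $\varphi(2^k-1)/k\ge(2^k-1)/(k(k+1))$ primitive polynomials, which is more.

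The second is a string $d\in\{0,1\}^m$ at distance at least $m/10$ from each of its nontrivial cyclic shifts. A random string will do. For each shift $\sigma\ne0$, at least $m/2$ of the bits $d_i\oplus d_{i+\sigma}$ are independent and fair, so a Chernoff bound and a union bound apply.

Let $s_1s_2\dots$ be the sequence that starts with $1^k$ and obeys $f$. It has period $2^k-1$ and never contains $0^k$. Every other $k$-bit string starts at exactly one position in each period [6].

We use seven letters: the *plain* letters 0 and 1, four *marked* letters $(b,b')\in\{0,1\}^2$, and a separator $\#$. The *value* of the letter $b$ or $(b,b')$ is $b$. A *block* is a segment of the input that runs from just after one separator up to and including the next. We imagine a separator before the first letter. The *legal* blocks are
$$U_j=s_1\cdots s_j\,(s_{j+1},d_1)\cdots(s_{j+m},d_m)\,\#,\qquad0\le j\le J=2^k-k-2.$$
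Each has length less than $2^{k+1}$. Let $c_j$ be the string of $m$ marked letters in $U_j$. Then:

$(*)$ If $i\ne j$, then $c_i$ differs from every cyclic shift of $c_j$ in at least $m/10$ positions.

For the trivial shift this follows from the choice of $f$, since the values of $c_i$ and $c_j$ add up to a nonzero string obeying $f$. For the other shifts it follows from the choice of $d$.

The first occurrence of $01^k$ in $s_1s_2\dots$ ends at position $2^k+k-1$. Hence a block is legal exactly when it satisfies four rules:

1. it consists of plain letters, then $m$ marked letters with second coordinates $d$, then $\#$;
2. its values begin with $1^k$;
3. its values obey $f$;
4. its values contain neither $0^k$ nor $01^k$.

A violation is witnessed by a string of at most $m+2$ consecutive letters, which we call a *fault*. For rule 1, a fault is an unmarked letter, then marked letters spelling a possibly empty prefix of $d$, then a letter that may not come next. For rule 2, it is $\#$, then fewer than $k$ letters of value 1, then a letter of value 0. For rules 3 and 4, it is a window of at most $k+1$ letters, none of them $\#$, that breaks the rule.

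The faults are accepted by an acyclic nondeterministic automaton $F$ with $O(k)$ states. It has one chain of states for each kind of fault, and the chain for rule 3 carries a parity bit. We count faults by the positions at which they end.

Concatenations of legal blocks contain no fault, while a fault ends in every illegal block. Moreover, any $2^{k+1}$ consecutive letters without a separator contain a fault. Indeed, if their values obey $f$ and avoid $0^k$, then they run through a full period and contain $01^k$. Consequently:

$(**)$ As long as at most $R$ faults have occurred, at most $R$ illegal blocks have been completed, and at most $(2R+1)2^{k+1}$ letters lie outside completed legal blocks.

We now describe the automaton. It has a *status*, which is *waiting* (initially), *live* or *dead*. It also has a flag, which is set at the start of each block. Each plain letter clears the flag with probability $1-K^{-4}$, where $K$ is a large integer. If the flag is still set at the separator, then a waiting automaton *wakes* (becomes live) with probability $K^{-4}$, and a live automaton dies with probability $K^{-6}$. Thus a block with $j$ plain letters wakes a waiting automaton with probability $K^{-4j-4}$, and kills a live one with probability $K^{-4j-6}$.

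On its first transition the automaton also privately chooses one of two inspectors, each with probability $1/2$. An inspector may *object*, which makes the status dead forever.

- The *proofreader* is initially idle. At each letter, including the imagined first separator, an idle proofreader starts a run of $F$ with probability $1/2$. It chooses uniformly among the available transitions. It becomes idle again if the run gets stuck, and it objects if the run accepts.
- The *keeper* has a counter modulo $m$ that starts at a uniformly random value and advances at each marked letter. It *samples* the marked letter at which the counter is zero. While the status is waiting, it stores the latest sample. While the status is live, it objects if a sample differs from the stored one.

Runs of $F$ last at most $m+2$ letters. So whatever the proofreader's state $m+3$ letters before a fault begins, it objects by the end of that fault with probability at least some $\rho(k)>0$. Considering well separated faults, we find a number $R=R(k)$ such that on any input the proofreader objects with probability at least $1/2$ once more than $R$ faults have occurred.

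The rounds are grouped into *frames* of four. In the first three rounds of a frame the automaton plays fair coins, and it decodes the player's three bits as a letter. In the fourth round it ignores the player's bit, and it plays 1 if live and a fair coin otherwise. This is a binary *PTA* with $O(k)$ states.

Let $X$ be the expected fraction of the first $T$ frames that are live in their fourth round. Then
$$P_{4T}(g)\le\tfrac12+\tfrac18X,\tag{4}$$
with equality if $g$ plays 1 in every fourth round.

Let $T_j=K^{4j+5}$ and $T_j'=K^{4j+7}$. From now on $k$ is fixed. All $o(\cdot)$ terms refer to $K\to\infty$ and are uniform over strategies. If the player repeats $U_j$, no inspector ever objects. The expected number of frames before waking is at most $2^{k+1}K^{4j+4}$, and the probability of dying within $T_j$ frames is at most $1/K$. Hence
$$V_{4T_j}\ge\tfrac58-o(1).\tag{5}$$

For the upper bounds, fix any strategy $g$. Let it play against the *ghost*, which is the same automaton with the same coins but without an inspector. The real play agrees with the ghost play until the inspector objects, and the real automaton is dead from then on. The inspector's coins are independent of the ghost play.

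Given the ghost play, the probability that the inspector has objected by a given frame is at least $1/20$ in each of two cases:

(a) More than $R$ faults have occurred.

(b) The ghost was woken by $U_i$, is still live, and has since read a legal block $U_{i'}$ with $i'\ne i$.

In case (a) this follows from the choice of $R$. In case (b), the keeper stored the letter of $c_i$ at a uniformly random position. It then compared this with the letter of $c_{i'}$ at the same position, shifted by an amount determined by the ghost play. By $(*)$ it objects with probability at least $1/10$.

Call a frame *rich* if the ghost is live and neither (a) nor (b) holds. Let $E_j$ be the event that the ghost is woken by $U_j$, and let $\pi_j$ be its probability. We bound the number of rich frames among the first $T$, for $T\in\{T_j,T_j'\}$, according to the block that wakes the ghost.

- By $(**)$, the ghost is woken by an illegal block before (a) holds with probability at most $RK^{-4}=o(1)$.
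- It is woken within $T$ frames by some $U_i$ with $i>j$ with probability at most $TK^{-4j-8}=o(1)$.
- Suppose it is woken by $U_i$, where $i<j$, or where $i=j$ and $T=T_j'$. By $(**)$, all but $(2R+1)2^{k+1}$ of the letters from then until the last rich frame lie in completed copies of $U_i$. Each copy kills the ghost with probability $K^{-4i-6}$, so the expected number of copies is at most $K^{4i+6}\le T/K$. The expected number of rich frames is therefore $o(T)$.

It follows that $X\le\frac{19}{20}+\frac{\pi_j}{20}+o(1)$ for $T=T_j$, and that $X\le\frac{19}{20}+o(1)$ for $T=T_j'$. Setting $N_j=4T_j$ and $N_j'=4T_j'$, we obtain from (4)
$$P_{N_j}(g)\le\frac58-\frac{1-\pi_j}{160}+o(1),\qquad V_{N_j'}\le\frac58-\frac1{160}+o(1).$$

Compare these bounds with (5), and take $K$ large. Then $V_{N_j}\ge V_{N_j'}+1/200$, and a strategy that is $1/400$-optimal for $N_j$ has $\pi_j>1/2$. The events $E_j$ are disjoint, so this holds for at most one $j$. Finally, $J=2^k-k-2$ and the automaton has $O(k)$ states. Choosing $k=\Theta(n)$ and adding unreachable states completes the proof. $\square$

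[^1]: The proof of Theorem A.1 is unchanged if the pair $(\beta_t,q_{t+1})$ has an arbitrary joint distribution depending on $(q_t,\alpha_t)$. It therefore covers every finite partially observable Markov decision process whose reward is a function of the action and the observation. We make no claim about processes with unobserved rewards.

[^2]: When the transitions are deterministic, $O(\epsilon^{-1}\log(2n/\epsilon))$ strategies suffice. One strategy heads for the best reachable cycle and serves all $N$ beyond $O(n/\epsilon)$, and smaller horizons can be rounded as in (1).

## References

[1] Jeremy Avigad and Jason Rute. Oscillation and the mean ergodic theorem for uniformly convex Banach spaces. *Ergodic Theory and Dynamical Systems*, 35(4), 2015.

[2] Krishnendu Chatterjee, Raimundo Saona, and Bruno Ziliotto. Finite-memory strategies in POMDPs with long-run average objectives. *Mathematics of Operations Research*, 47(1), 2022. arXiv:1904.13360.

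[3] Anne Condon and Richard J. Lipton. On the complexity of space bounded interactive proofs. In *Proceedings of the Thirtieth Annual Symposium on Foundations of Computer Science*, 1989.

[4] Lance Fortnow and Duke Whang. Optimality and domination in repeated games with bounded players. In *Proceedings of the ACM Symposium on Theory of Computing*, pages 741–749, 1994.

[5] Yoav Freund, Michael Kearns, Yishay Mansour, Dana Ron, Ronitt Rubinfeld, and Robert E. Schapire. Efficient algorithms for learning to play repeated games against computationally bounded adversaries. In *Proceedings of the Thirty Sixth Annual Symposium on Foundations of Computer Science*, 1995. Appendix A, "Probabilistic Transitions: A Hardness Result."

[6] Solomon W. Golomb. *Shift Register Sequences*. Holden-Day, 1967.

[7] Roger L. Jones, Iosif V. Ostrovskii, and Joseph M. Rosenblatt. Square functions in ergodic theory. *Ergodic Theory and Dynamical Systems*, 16(2), 1996.

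[8] Joe Kilian. Zero-knowledge with log-space verifiers. In *Proceedings of the Twenty Ninth Annual Symposium on Foundations of Computer Science*, pages 25–35, 1988.

[9] Omid Madani, Steve Hanks, and Anne Condon. On the undecidability of probabilistic planning and related stochastic optimization problems. *Artificial Intelligence*, 147, 2003.

[10] Jérôme Renault. Uniform value in dynamic programming. *Journal of the European Mathematical Society*, 13(2), 2011. arXiv:0803.2758.

[11] Dinah Rosenberg, Eilon Solan, and Nicolas Vieille. Blackwell optimality in Markov decision processes with partial observation. *Annals of Statistics*, 30(4), 2002.

[12] Xavier Venel and Bruno Ziliotto. Strong uniform value in gambling houses and partially observable Markov decision processes. *SIAM Journal on Control and Optimization*, 54(4), 2016. arXiv:1505.07495.
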